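# Learning to Control a Structured Linear System without a Stabilizing Controller: Square-Root and Cube-Root Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controller that operates an unknown linear system along one trajectory, with no stabilizing gain to start from. It is known that the state must then grow exponentially in the dimension $D$ in the worst case. We determine how this cost changes when the system belongs to a known model class. Up to a factor polynomial in $D$, the optimal peak of the state, in the worst case over classes, is

- $\exp\Theta((\log|\mathcal F|)^{1/3})$ for a finite class $\mathcal F$;
- $\exp\Theta(\sqrt q)$ for $q$ linear parameters, or for $q$ nonzero entries in unknown positions;
- $\exp\Theta(k)$ for a network with unknown topology and in-degree $k$.

The upper bounds hold for underactuated systems under bounded adversarial disturbances, without controllability or eigenvalue-gap assumptions. Our main policy learns the system only up to a low-rank error, and then removes the remaining instability through a few random input directions. Randomization is necessary, because deterministic policies can pay $\exp\Omega(q)$. For online linear-quadratic control with $d_u$ inputs and $q$ parameters, we obtain pseudo-regret $\tilde O(\sqrt{d_uqT}+\mathrm{poly}(D)e^{O(\sqrt q)})$, in which the exponent is optimal.

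## 1. Introduction

An adaptive controller learns from the same trajectory on which it incurs its costs. If a stabilizing gain is available at the outset, learning is cheap, and the regret is polynomial in the dimension. Otherwise, each step spent gathering information can multiply the state by a constant. Chen and Hazan (2021) show that the resulting transient is exponential in the dimension for every policy.

Large systems, however, are seldom entirely unknown. They may depend on a limited number of physical parameters, have few interconnections, or belong to a catalogue of designs. This paper asks how the unavoidable transient depends on the complexity of such a model class.

A natural guess is that its exponent is the time needed to identify the model, which can be $q$ steps for $q$ parameters. We show that stabilization is quadratically cheaper, and that finite classes are cheaper still.

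### 1.1. Related Work

Regret of order $\sqrt T$ for the linear-quadratic regulator (LQR) goes back to Abbasi-Yadkori and Szepesvári (2011). Given a stabilizing gain, Simchowitz and Foster (2020) establish the optimal rate $\sqrt{d_u^2d_xT}$ for unstructured systems, up to logarithms. Chen and Hazan (2021) dispense with this gain for strongly controllable systems, at an additive cost exponential in the dimension. We use their geometrically growing impulses in Lemma 2 and their random-matrix construction in Theorem 3.

Several studies use structure to reduce regret. Ibrahimi et al. (2012) treat sparse dynamics under identifiability conditions. Boveiri and Mohajerin Esfahani (2026) exploit sparsity through mirror descent, and Liu (2026) studies the local regret of structured families. Muehlebach et al. (2025) obtain a leading term $\sqrt{d_uqT}$ under a persistent-excitation assumption. We therefore do not claim the order of our leading regret term as new. Our contribution concerns the exponential term.

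Smaller transients are known in special cases. Hu et al. (2022) and Zhang et al. (2024) treat systems with few unstable modes under spectral conditions. Yu et al. (2023) treat networks whose interconnection graph is known. For finitely many candidate controllers, the switching method of Li et al. (2023) has a cost exponential in the number of destabilizing candidates. To our knowledge, the optimal dependence on the number of models or parameters has remained open.

Our analysis is also related to learning from matrix-vector products. Amsel et al. (2025) approximate a matrix from a finite class using $\tilde O(\sqrt{\log|\mathcal F|})$ products with the matrix and its transpose. They show that $\Omega(\log|\mathcal F|)$ products are needed without the transpose. A controller has no access to the transpose, so we must avoid learning the whole matrix. Treating a low-rank part separately through a Gaussian sketch is a familiar device in randomized linear algebra (Halko et al. 2011, Meyer et al. 2021).

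### 1.2. Overview of Main Contributions

Our first contribution is a bound for arbitrary classes. If a class can be covered to accuracy $e^{-a}$ by $\exp(as^2)$ models, where $s\ge a\gtrsim\log D$, then it can be stabilized with peak $e^{O(s)}$ (Theorem 1). Second, we give a bound for classes described row by row (Theorem 2). Together, these results give peak $D^{O(1)}e^{O(\mathsf e)}$ with the following exponents.

| Prior knowledge about $[A\ B]$ | Exponent $\mathsf e$ |
|---|---|
| It is one of $N$ given models | $(\log N)^{1/3}$ |
| It lies in a given $q$-dimensional affine space | $\sqrt q$ |
| It has $k$ nonzero entries, in unknown positions | $\sqrt k$ |
| It has $k$ nonzero entries per row, in unknown positions | $k$ |

Third, we prove that all four exponents are optimal up to constant factors (Theorem 3). Fourth, we derive a regret bound for online LQR over an arbitrary class, with no initial stabilizing gain (Theorem 4).

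## 2. Model and Preliminaries

The state $x_t\in\mathbb R^{d_x}$ is observed and evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,$$
where $u_t\in\mathbb R^{d_u}$ is the input. We write $\Theta=[A\ B]$, $z_t=(x_t,u_t)$ and $D=d_x+d_u\ge2$. There are no resets.

The stage cost is $\|z_t\|^2$. For a stabilizable system, let $x^\top Px$ be the optimal undisturbed cost from $x$. Let $K$ be the optimal gain and $Z=A+BK$.

Fix $R\ge1$ and $\kappa\ge2$. Let $\mathcal S=\mathcal S(R,\kappa)$ be the set of stabilizable systems with $\|\Theta\|\le R$ and $\|P\|\le\kappa$. The identity $P=I+K^\top K+Z^\top PZ$ gives
$$\|K\|\le\sqrt\kappa,\qquad Z^\top PZ\preceq\gamma^2P,\qquad \|Z^j\|\le\sqrt\kappa\,\gamma^j,\qquad \gamma:=\sqrt{1-1/\kappa}.\tag{1}$$
The controller knows $R$, $\kappa$, and a class $\mathcal F\subseteq\mathcal S$ containing $\Theta$.

We consider two disturbance models. In the *bounded model*, $\|x_0\|\le W$ and $\|w_t\|\le W$ for a known $W$. The disturbance may depend on $\Theta$, on the history, and on all random draws made so far. A policy *stabilizes $\mathcal F$ at exponent $s$* if, for every $\Theta\in\mathcal F$ and every such disturbance, the following hold with probability at least $1-e^{-s}$:

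1. The peak satisfies $\sup_{t\ge0}\|z_t\|\le We^{Cs}$.
2. After a predetermined number of steps, at most $Cs$, the policy plays $u_t=\widehat Kx_t$. Here $\|\widehat K\|\le C\sqrt D$ and $\|(A+B\widehat K)^j\|\le C\sqrt D\,e^{-cj}$ for all $j\ge0$.

In the *Gaussian model*, $x_0=0$ and the $w_t$ are independent $N(0,I)$ vectors. Performance is measured by the pseudo-regret
$$\mathrm{Reg}_T=\sum_{t<T}(u_t-Kx_t)^\top(I+B^\top PB)(u_t-Kx_t).$$
For square-integrable inputs, the Bellman equation gives $\mathbb E\sum_{t<T}\|z_t\|^2-T\operatorname{tr}P=\mathbb E[\mathrm{Reg}_T-x_T^\top Px_T]$.

**Remark (Notation).** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ denotes the Frobenius norm. We write $\sigma_k$ for the $k$th largest singular value, which is zero beyond the rank. The positive constants $C$ and $c$ depend only on $(R,\kappa)$ and may change between occurrences. We set $a_0=\lceil C_0\log D\rceil$, where $C_0$ is a sufficiently large constant of this kind. For a model $\Theta_0=[A_0\ B_0]$, the optimal gain and closed-loop matrix are $K_0$ and $Z_0$.

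### 2.1. Model Classes

Let $H(a)$ be the logarithm of the size of a smallest $e^{-a}$-net of $\mathcal F$ in operator norm, with net points in $\mathcal F$. For $a\ge a_0$, the volumetric covering bound gives
$$H(a)\le\begin{cases}\log|\mathcal F|&\text{if $\mathcal F$ is finite},\\ 2qa&\text{if $\mathcal F$ lies in a $q$-dimensional affine space},\\ 3ka&\text{if each model has at most $k$ nonzero entries.}\end{cases}\tag{2}$$
Indeed, the last two classes have nets of sizes $(5Re^a)^q$ and $(3RD^2e^a)^k$.

### 2.2. Networks

Row $i$ of $\Theta$ lists the influences on node $i$. Let $H_{\rm row}(a)$ be the maximum over $i$ of the logarithmic $e^{-a}$-covering number of the $i$th rows of models in $\mathcal F$. If each node is influenced by at most $k$ states and inputs, then $H_{\rm row}(a)\le3ka$ for $a\ge a_0$. The identities of these neighbors need not be known.

### 2.3. Probing with Growing Random Inputs

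Set $\rho=2R$. To *probe at precision $a$* is to play
$$u_t=We^a\rho^tg_t,\qquad g_t\sim N(0,I_{d_u})\text{ independently}.$$
The rescaled state $\bar x_t=x_t/(We^a\rho^t)$ then follows a stable system with very little noise:
$$\rho\bar x_{t+1}=A\bar x_t+Bg_t+\bar w_t,\qquad \|\bar x_0\|,\|\bar w_t\|\le e^{-a}.$$

Any candidate $\Theta'=[A'\ B']$ can be simulated on the same inputs. Define $\tilde x_0(\Theta')=0$, $\tilde z_t(\Theta')=(\tilde x_t(\Theta'),g_t)$, and $\rho\tilde x_{t+1}(\Theta')=\Theta'\tilde z_t(\Theta')$. Then
$$\tilde z_t(\Theta')=\sum_{i=0}^t\rho^{-i}\Psi_ig_{t-i},\qquad \Psi_0=\begin{bmatrix}0\\I\end{bmatrix},\quad \Psi_i=\begin{bmatrix}(A')^{i-1}B'\\0\end{bmatrix}\ (i\ge1).\tag{3}$$
We write $\mathcal C_j(\Theta')=[\Psi_0\ \cdots\ \Psi_j]$. The simulation error obeys
$$\rho\big(\bar x_{t+1}-\tilde x_{t+1}(\Theta')\big)=A\big(\bar x_t-\tilde x_t(\Theta')\big)+(\Theta-\Theta')\tilde z_t(\Theta')+\bar w_t.\tag{4}$$

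## 3. Analysis

We begin with three general lemmas. All proofs appear in Section 5. The first lemma says that a model's gain is safe whenever the model reproduces a short impulse response.

**Lemma 1.** *There are an integer $n$ and a number $\varepsilon>0$, depending only on $(R,\kappa)$, with the following property. If $\Theta,\Theta_0\in\mathcal S$ and $\|A^jB-A_0^jB_0\|\le\varepsilon$ for $0\le j<n$, then $\|(A+BK_0)^j\|\le Ce^{-cj}$ for all $j\ge0$.*

Consequently, systems with few inputs are cheap to stabilize in any state dimension.

**Lemma 2.** *In the bounded model, a deterministic policy achieves peak at most $We^{Cd_u}$ on all of $\mathcal S$. After $nd_u$ steps it plays a fixed gain $\widehat K$ with $\|\widehat K\|\le\sqrt\kappa$ and $\|(A+B\widehat K)^j\|\le Ce^{-cj}$.*

The third lemma shows that an error of high rank is very unlikely to go unnoticed during probing.

**Lemma 3.** *Fix a model $\Theta'$, a matrix $\Delta$ with $D$ columns, and integers $j\ge0$ and $k,m\ge1$. If $\sigma_k(\Delta\,\mathcal C_j(\Theta'))>\rho^je^{-a/4}$, then*
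$$\mathbb P\big(\|\Delta\tilde z_t(\Theta')\|\le e^{-3a/4}\text{ for all }t<m\big)\le\exp\Big(-\frac{ak}2\Big\lfloor\frac m{j+1}\Big\rfloor\Big).$$

### 3.1. Analysis of General Classes

Let $a$ and $s$ be integers satisfying
$$s\ge a\ge a_0,\qquad H(a)\le as^2.\tag{5}$$
If $s\ge d_u$, we use Lemma 2. Otherwise the policy has three stages.

1. **Screening.** Probe at precision $a$ for $s$ steps. From a smallest $e^{-a}$-net of $\mathcal F$, select a model $\Theta_0$ minimizing $\max_{t\le s}\|\bar x_t-\tilde x_t(\Theta_0)\|$.

2. **Compression.** Draw a $d_u\times p$ matrix $U$ with independent $N(0,1/p)$ entries, where $p$ is a constant multiple of $s$. With $\theta=\gamma^{1/4}$, form
$$\Sigma=I+\sum_{j\ge0}\theta^{-2j}(Z_0^jB_0U)(Z_0^jB_0U)^\top.$$

3. **Stabilization.** Play $u_t=K_0x_t+Ub_t$. Choose $b_t\in\mathbb R^p$ by applying Lemma 2 to the state $\xi_t=\Sigma^{-1/2}x_t$, with the constants $(R',\kappa')$ of Lemma 5 below.

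Screening is generally too short to identify $\Theta$. It does, however, leave an error of approximately low rank.

**Lemma 4.** *Assume (5) and $s<d_u$, and set $r=12s$. With probability at least $1-2e^{-2s}$, all states and inputs during screening have norm at most $We^{Cs}$, and*
$$\sigma_{r(j+1)}\big((\Theta-\Theta_0)\,\mathcal C_j(\Theta_0)\big)\le\rho^je^{-a/4}\qquad\text{for all }j\ge0.\tag{6}$$

This explains condition (5). Each of $s$ steps tests about $s$ directions to about $a$ digits, which is enough for a union bound over $\exp(as^2)$ models.

We do not know which input directions act on the remaining error. Random directions can substitute for them, but their side effects can be larger by a factor of $\sqrt D$. The model $\Theta_0$ predicts these side effects, and the matrix $\Sigma$ discounts them.

**Lemma 5.** *Let $\Theta,\Theta_0\in\mathcal S$ satisfy (6), with $r=12s$ and $a\ge a_0$. There are constants $p/s$, $R'$ and $\kappa'$, depending only on $(R,\kappa)$, such that with probability at least $1-4e^{-2s}$ over $U$,*
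$$\big[\,\Sigma^{-1/2}(A+BK_0)\Sigma^{1/2}\quad \Sigma^{-1/2}BU\,\big]\in\mathcal S(R',\kappa'),\qquad \|U\|,\ \|\Sigma^{1/2}\|\le C\sqrt D.$$

The compressed system has $O(s)$ inputs, and its conditioning does not depend on the dimension. This gives our main result.

**Theorem 1.** *Under (5), the policy above stabilizes $\mathcal F$ at exponent $s$. In particular, one can take*

- *$s\le C(\log D+(\log|\mathcal F|)^{1/3})$ for a finite class;*
- *$s\le C(\log D+\sqrt q)$ for a class in a $q$-dimensional affine space;*
- *$s\le C(\log D+\sqrt k)$ for models with at most $k$ nonzero entries.*

Condition (5) remains true when $s$ increases. Requiring failure probability $\delta$ therefore costs at most a further factor $\delta^{-C}$ in the peak.

The correct class need not be known in advance. It can be replaced by a prior, such as a mixture over sparsity levels.

**Corollary 1.** *For every probability measure $\mu$ on $\mathcal S$ there is one policy with the following guarantee. Let $\Theta\in\mathcal S$, and let $s\in\{a_0,2a_0,4a_0,\dots\}$ satisfy*
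$$\mu\{\Theta':\|\Theta'-\Theta\|\le e^{-s}/2\}\ge e^{-s^3}.$$
*Then the peak is at most $We^{Cs}$ with probability at least $1-e^{-s}$.*

### 3.2. Analysis of Networks

The entropy of a network grows with its number of nodes. Probing tests all rows at once, however, so the entropy of a single row suffices to bound the transient.

**Theorem 2.** *If $s\ge a\ge a_0$ are integers and $H_{\rm row}(a)\le as$, then some policy stabilizes $\mathcal F$ at exponent $s$. In particular, one can take $s\le C(\log D+k)$ for networks of in-degree $k$ and unknown topology.*

Thus every network in $\mathcal S$ of logarithmic in-degree can be stabilized with a polynomial transient.

### 3.3. Lower Bounds

A single class shows that all four exponents are optimal. Let
$$\mathcal F_m=\big\{[A\ I_m]:\ A\in(8^{-m}\mathbb Z)^{m\times m},\ \|A\|\le13\big\}.$$
The gain $-A$ shows that $\mathcal F_m\subseteq\mathcal S(14,170)$. For large $m$, we have $\log|\mathcal F_m|\le3m^3$. The class lies in an affine space of dimension $m^2$. Each of its models has at most $m^2+m$ nonzero entries, and at most $m+1$ per row.

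**Theorem 3.** *For all sufficiently large $m$ and every randomized policy, the following hold.*

1. *In the bounded model with $W=1$, there are $\Theta\in\mathcal F_m$, an initial state and a disturbance for which the peak is at least $2^{\lfloor m/2\rfloor}$ with probability at least $0.9$.*
2. *In the Gaussian model, there is $\Theta\in\mathcal F_m$ for which $\mathrm{Reg}_T\ge c\,2^m$ for all $T\ge m$, with probability at least $0.9$.*

Neither randomization nor the polynomial dimension factor can be removed from Theorem 1.

**Proposition 1.** *Consider the bounded model with $d_x=1$, $A=2$ and $x_0=W=1$.*

1. *If $B$ ranges over the unit row vectors in $\mathbb R^q$, every deterministic policy has worst-case peak at least $2^{q-1}$.*
2. *If $B$ ranges over the $d_u$ coordinate vectors, then for every randomized policy there are a model and a disturbance for which the peak exceeds $d_u^{1/3}$ with probability $1-o(1)$ as $d_u\to\infty$.*

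### 3.4. Analysis of Regret

Once the system is stable, we estimate it by exponential weights. Fix a finite set $\mathcal N$ of models and a deterministic time interval $J$. Let $\widehat\Theta$ be the weighted mean of $\mathcal N$, with weights proportional to $\exp(-\frac14\sum_{t\in J}\|x_{t+1}-\Theta'z_t\|^2)$. Define
$$Q(\Theta')=\sum_{t\in J}\|(\Theta'-\Theta)z_t\|^2.$$
The next lemma is a Gaussian, finite-prior form of the PAC-Bayesian inequality for adaptive matrix regression in Keskin et al. (2021, Lemma 2), which builds on Alquier and Lounici (2011).

**Lemma 6.** *In the Gaussian model, for any fixed $\Theta^\circ\in\mathcal N$ and $\ell>0$, with probability at least $1-2e^{-\ell}$,*
$$Q(\widehat\Theta)\le3Q(\Theta^\circ)+8\log|\mathcal N|+16\ell.$$

We use this estimator in the epoch scheme of Simchowitz and Foster (2020).

**Theorem 4.** *Let $s$ satisfy the hypothesis of Theorem 1 or Theorem 2. For $T\ge3$ and $\delta\in(0,1)$, put $\ell=\log(T/\delta)$. In the Gaussian model there is a policy, requiring no initial stabilizing gain, such that for every $\Theta\in\mathcal F$,*
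$$\mathrm{Reg}_T\le C\sqrt{d_uT\,\big(H(\log T)+\ell\big)}+e^{Cs}\ell^2$$
*with probability at least $1-e^{-s}-7\delta$.*

At a fixed confidence level, and up to logarithms of $T$, the bound for finite classes is
$$\sqrt{d_uT\log|\mathcal F|}+D^Ce^{C(\log|\mathcal F|)^{1/3}}.$$
For $q$-parameter classes it is $\sqrt{d_uqT}+D^Ce^{C\sqrt q}$. Theorem 3 shows that both exponents are optimal.

## 4. Discussion

Stabilization can be much cheaper than identification. A short random experiment leaves only a low-rank model error, and such an error can be controlled through a number of inputs proportional to its rank. Balancing the length, rank and precision of the experiment gives the square-root and cube-root laws.

Our lower bounds hold in the worst case over classes of a given size, and a particular class may be easier. We have not optimized the dependence on $R$ and $\kappa$. The policies search over a net or solve a nonconvex feasibility problem, so we make no claim of computational efficiency. The guarantees hold with high probability, and corresponding bounds in expectation remain open.

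## 5. Proofs

We use two standard Gaussian estimates (Davidson and Szarek 2001; Vershynin 2018). Let $G$ be a $d\times p$ matrix of independent standard Gaussians, let $E$ be fixed, and let $y\ge0$. Each of the following holds with probability at least $1-e^{-y^2/2}$:
$$\|EG\|\le\|E\|_F+\|E\|(\sqrt p+y),\qquad \sigma_d(G)\ge\sqrt p-\sqrt d-y\quad(d\le p).\tag{7}$$
Likewise, $\|g\|\le\sqrt d+y$ with probability at least $1-e^{-y^2/2}$ for $g\sim N(0,I_d)$. Whenever a policy requests a model or gain that does not exist, it uses the zero gain. This does not happen on the events considered below.

### Proof of Lemma 1

Put $A_1=A+BK_0=Z+B(K_0-K)$. Telescoping gives
$$A_1^n=Z^n+\sum_{i<n}A_1^{n-1-i}B(K_0-K)Z^i,\qquad A_1^jB=A^jB+\sum_{i<j}(A^{j-1-i}B)K_0(A_1^iB).$$
The second identity also holds with $(A,B,A_1)$ replaced by $(A_0,B_0,Z_0)$. By induction, $\|A_1^jB-Z_0^jB_0\|\le C_n\varepsilon$ for $j<n$, where $C_n$ depends only on $(n,R,\kappa)$. The first identity and (1) now give
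$$\|A_1^n\|\le\sqrt\kappa\,\gamma^n+2R\kappa^{3/2}n\gamma^{n-1}+2\kappa nC_n\varepsilon.$$
Choose $n$, and then $\varepsilon$, to make this at most $1/2$. Since $\|A_1\|\le C$, the claim follows. ∎

### Proof of Lemma 2

Let $\beta$ be a large constant, and set $\chi=(2R)^n/\beta$. At time $(k-1)n$, for $k=1,\dots,d_u$, play $W\beta^k\mathbf e_k$, where $\mathbf e_k$ is the $k$th coordinate vector. Play zero at all other times before $nd_u$.

For $0\le j<n$, let $M_j$ be the matrix whose $k$th column is $x_{(k-1)n+j+1}/(W\beta^k)$. Let $S$ be the shift defined by $S\mathbf e_1=0$ and $S\mathbf e_k=\mathbf e_{k-1}$. Then
$$M_j=A^jB+\sum_{i\ge1}\beta^{-i}A^{in+j}BS^i+N_j,$$
where $N_j$ collects the effects of $x_0$ and the disturbances. These contribute at most $W(2R)^t$ to $\|x_t\|$, so column $k$ of $N_j$ has norm at most $\chi^k$. Hence, for large $\beta$,
$$\|M_j-A^jB\|\le(R^n+1)\sum_{i\ge1}\chi^i\le\varepsilon/2.$$

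Choose any $\Theta_0\in\mathcal S$ with $\|M_j-A_0^jB_0\|\le\varepsilon/2$ for all $j<n$. The true system is feasible. From then on, play $K_0$.

During the impulses, all states and inputs are at most $CW\beta^{d_u}(2R)^{nd_u}\le We^{Cd_u}$. By Lemma 1, they subsequently exceed this bound by at most a constant factor. ∎

### Proof of Lemma 3

Consider the times $t=l(j+1)-1$ for $1\le l\le\lfloor m/(j+1)\rfloor$. Condition on $g_0,\dots,g_{t-j-1}$, which determine the events at the earlier times in this list.

By (3), the vector $\Delta\tilde z_t(\Theta')$ is conditionally Gaussian, with covariance at least
$$\rho^{-2j}\,\Delta\,\mathcal C_j(\Theta')\,\mathcal C_j(\Theta')^\top\Delta^\top.$$
In an eigenbasis of its covariance, it therefore has $k$ independent coordinates with standard deviation greater than $e^{-a/4}$. Whatever its mean, each such coordinate lies in $[-e^{-3a/4},e^{-3a/4}]$ with probability at most $e^{-a/2}$. Multiplying over the coordinates and the selected times proves the claim. ∎

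### Proof of Lemma 4

Since $s<D$, all $g_t$ with $t<s$ have norm at most $4\sqrt D$, except with probability $se^{-9D/2}\le e^{-2s}$. On this event, $\rho=2R$ implies $\|\tilde x_t(\Theta')\|\le4\sqrt D$ and $\|\tilde z_t(\Theta')\|\le8\sqrt D$ for every candidate. Similarly, $\|\bar x_t\|\le5\sqrt D$. Undoing the rescaling gives the stated bound on states and inputs.

Let $\Theta^\circ$ be a net point within $e^{-a}$ of $\Theta$. Induction in (4) gives
$$\|\bar x_t-\tilde x_t(\Theta^\circ)\|\le9\sqrt D\,e^{-a}\qquad(t\le s).$$
The minimizer $\Theta_0$ satisfies the same bound. Applying (4) to $\Theta_0$ gives
$$\|(\Theta-\Theta_0)\tilde z_t(\Theta_0)\|\le28R\sqrt D\,e^{-a}\le e^{-3a/4}\qquad(t<s).\tag{8}$$

Now fix a net point and an index $j<s$ for which the inequality in (6) fails. By Lemma 3, this point satisfies (8) with probability at most
$$\exp\Big(-\frac{ar(j+1)}2\Big\lfloor\frac s{j+1}\Big\rfloor\Big)\le e^{-ars/4}=e^{-3as^2}.$$
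There are at most $se^{as^2}$ such pairs. Thus (6) holds for all $j<s$, except with further probability $e^{-2s}$.

For $j\ge s\ge a$, the inequality holds deterministically, because
$$\|(\Theta-\Theta_0)\mathcal C_j(\Theta_0)\|\le2R\sqrt{j+1}\,2^{-j}\rho^j\le e^{-j/4}\rho^j$$
when $C_0$ is large. ∎

### Proof of Lemma 5

Put $A_1=A+BK_0$. We will choose an integer $h$ and a number $\tau\in(0,1]$, depending only on $(R,\kappa)$, and set $p=16rh^2$. In Steps 1–4, the constants $C$ do not depend on $h$ or $\tau$.

*Step 1: the model error.* Define
$$E_0=B-B_0,\qquad E_j=(A_1-Z_0)Z_0^{j-1}B_0\quad(j\ge1).$$
Start the model $\Theta_0$ at zero, apply an input $v$, and then use the feedback $K_0$. Its state-input pair at time $j$ is $\mathcal C_j(\Theta_0)T_jv$, where $T_jv=(u_j,\dots,u_0)$. By (1), $\|T_j\|\le C$. Multiplying this pair by $\Theta-\Theta_0$ gives $E_jv$. Thus (6) and (1) imply
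$$\sigma_{r(j+1)}(E_j)\le C\rho^je^{-a/4},\qquad\|E_j\|\le C\theta^{4j}.$$

Choose $\alpha\in(0,1)$ with $\rho^\alpha\theta^{4(1-\alpha)}\le\theta^2$. Taking a weighted geometric mean of the two bounds gives
$$\sigma_{r(j+1)}(E_j)\le Ce^{-\alpha a/4}\theta^{2j}\le\tau\theta^{2j}/\sqrt D,$$
provided that $C_0$ is large in terms of $\tau$. Truncating the singular value decomposition, we obtain $E_j=E_j'+E_j''$ with
$$\operatorname{rank}E_j'\le r(j+1),\qquad\|E_j''\|\le\tau\theta^{2j}/\sqrt D,\qquad\|E_j\|_F\le C\sqrt{r(j+1)}\,\theta^{2j}.\tag{9}$$
Let $\mathcal V$ be the sum of the row spaces of $E_0',\dots,E_{h-1}'$. Its dimension is at most $rh^2=p/16$.

*Step 2: the sketch.* Apply the first bound in (7) to each $E_j$ with $y=\sqrt{p(j+1)}$, and to the identity with $y=\sqrt p$. Apply the second bound to the projection of $\sqrt p\,U$ onto $\mathcal V$, with $y=\sqrt p/4$. The total failure probability is at most $4e^{-p/32}\le4e^{-2s}$.

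On the remaining event, $\|E_jU\|\le C\sqrt{j+1}\,\theta^{2j}$ for every $j$. We therefore have
$$\sum_{j\ge0}\theta^{-j}\|E_jU\|\le C,\qquad\|U\|\le3\sqrt D,\tag{10}$$
and
$$\text{for every }v\text{ there is }b\text{ with }\|b\|\le2\|v\|\text{ and }Ub-v\perp\mathcal V.\tag{11}$$
In particular, $\|\Sigma\|\le CD$.

*Step 3: boundedness.* Write $|x|=\|\Sigma^{-1/2}x\|$. The formula for a minimum-norm solution gives
$$|x|^2=\min\Big\{\|e\|^2+\sum_j\|c_j\|^2:\ x=e+\sum_{j\ge0}\theta^{-j}Z_0^jB_0Uc_j\Big\}.$$
Consequently,
$$|x|\le\|x\|,\qquad|Z_0^jB_0Ub|\le\theta^j\|b\|.\tag{12}$$

Fix $x$ with $|x|\le1$. Write its minimizing representation as $x=e+y$, where $y$ denotes the series. Shifting the coefficients of the series and using (10), we find
$$|Z_0^ty|\le\theta^t,\qquad f_t:=(A_1-Z_0)Z_0^ty=\sum_j\theta^{-j}E_{j+t+1}Uc_j,\qquad\|f_t\|\le C\theta^t.\tag{13}$$
Now $A_1x=A_1e+Z_0y+f_0$ and $BUb=B_0Ub+E_0Ub$. Hence $|A_1x|\le C$ and $|BUb|\le C\|b\|$. This gives $R'$.

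*Step 4: contraction.* We show that compressed inputs can bring the same $x$ to $|x_h|\le1/2$ in the absence of disturbances. Write $h=h_1+h_2$.

First allow unrestricted inputs $v_t$ in the system $x_{t+1}=A_1x_t+Bv_t$, with $x_0=x$. The vector $e_t=x_t-Z_0^ty$ satisfies
$$e_{t+1}=A_1e_t+Bv_t+f_t,\qquad\|e_0\|\le1.$$
For $t<h_1$, take $v_t=(K-K_0)e_t$. Then $e_{t+1}=Ze_t+f_t$, so (1) and (13) give $\|e_t\|\le C\theta^t$ for $t\le h_1$ and $\|v_t\|\le C\theta^t$. For $h_1\le t<h$, take $v_t=0$. It follows that
$$|x_h|\le\|e_h\|+\theta^h\le C^{h_2+1}\theta^{h_1}.\tag{14}$$

Next replace each $v_t$ by $Ub_t$ as in (11). The differences $d_t=Ub_t-v_t$ are orthogonal to $\mathcal V$, have norm at most $C\sqrt D$, and vanish for $t\ge h_1$. Let $\zeta_t$ be the resulting change in the state, and let $\zeta_t^0$ be the change predicted by the model:
$$\zeta_{t+1}=A_1\zeta_t+Bd_t,\qquad\zeta^0_{t+1}=Z_0\zeta_t^0+B_0d_t,\qquad\zeta_0=\zeta_0^0=0.$$
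Subtracting gives
$$\zeta_{t+1}-\zeta^0_{t+1}=A_1(\zeta_t-\zeta_t^0)+\sum_{j=0}^tE_jd_{t-j}.$$
For $j<h$, orthogonality to $\mathcal V$ implies $E_jd_{t-j}=E_j''d_{t-j}$. By (9), the sum has norm at most $C\tau$ for $t<h$. Hence $\|\zeta_h-\zeta_h^0\|\le C^{h+1}\tau$. Moreover, (12) and (1) give
$$|\zeta_h^0|\le\sum_{t<h_1}\Big(|Z_0^{h-1-t}B_0Ub_t|+\|Z_0^{h-1-t}B_0v_t\|\Big)\le C\theta^{h_2}.$$

Combining these bounds with (14), the state reached by the compressed inputs satisfies
$$|x_h+\zeta_h|\le C\theta^{h_2}+C^{h_2+1}\theta^{h_1}+C^{h+1}\tau.$$
Choose $h_2$, then $h_1$, then $\tau$, so that each term is at most $1/6$.

*Step 5: the Riccati bound.* By homogeneity and Steps 3–4, any state $x$ can be halved in $|\cdot|$ within $h$ steps, at cost $\sum_t(|x_t|^2+\|b_t\|^2)\le C|x|^2$. Repeating this indefinitely costs at most $\kappa'|x|^2$ for a constant $\kappa'$. The compressed system is therefore stabilizable, and its optimal cost matrix has norm at most $\kappa'$. ∎

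### Proof of Theorem 1

The case $s\ge d_u$ is Lemma 2. Otherwise, $U$ is drawn independently after screening. Lemmas 4 and 5 thus hold together with probability at least $1-6e^{-2s}\ge1-e^{-s}$.

On this event, $\xi_t$ follows a system in $\mathcal S(R',\kappa')$ with $p\le Cs$ inputs. Its initial state and disturbances are bounded by the known number $W'=We^{Cs}$. Lemma 2 keeps $\|\xi_t\|$ and $\|b_t\|$ below $W'e^{Cp}$, and commits to a gain $K'$ after $Cp$ steps.

Returning to $(x_t,u_t)$ costs a factor $C\sqrt D\le e^{Cs}$. The final gain is
$$\widehat K=K_0+UK'\Sigma^{-1/2}.$$
Its closed-loop matrix is conjugate, through $\Sigma^{1/2}$, to that of the compressed system. This gives both required bounds on $\widehat K$.

The special cases follow from (2). Take $a=s$ for finite classes and $a=a_0$ for the other two. ∎

### Proof of Corollary 1

Let $s_l=2^la_0$, and let $\mathcal G_l$ be the set of systems in $\mathcal S$ that satisfy the prior-mass condition at $s_l$. Choose a maximal subset of $\mathcal G_l$ whose pairwise distances exceed $e^{-s_l}$. The balls of radius $e^{-s_l}/2$ around its points are disjoint, so it has at most $\exp(s_l^3)$ points. Thus $\mathcal G_l$ satisfies (5) with $a=s=s_l$.

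Run the policies of Theorem 1 for the nonempty classes $\mathcal G_l$ in order. Level $l$ uses a bound $W_l$, with the first bound equal to $W$. If a proposed input would give $\|z_t\|>W_le^{Cs_l}$, discard it and start the next level with bound $2RW_le^{Cs_l}$. The current state satisfies this new bound.

Since the $s_l$ grow geometrically, $W_l\le We^{Cs_l}$. If $\Theta\in\mathcal G_l$ and level $l$ is reached, then it is never abandoned, with conditional probability at least $1-e^{-s_l}$. ∎

### Proof of Theorem 2

By Lemma 2, we may assume $s<d_u$. Let $n$ be as in Lemma 1, and probe at precision $a$ for $m=8ns$ steps. Choose any $\Theta_0\in\mathcal F$ with $\|x_{t+1}-\Theta_0z_t\|\le W$ for all $t<m$. The true system is feasible. From then on, play $K_0$.

Except with probability $me^{-9D/2}\le e^{-2s}$, all the $g_t$ have norm at most $4\sqrt D$. The peak during probing is then at most $We^{Cs}$. Equation (4) with $\Theta'=\Theta$ gives $\|\bar x_t-\tilde x_t(\Theta)\|\le e^{-a}$. Together with $\|(\Theta-\Theta_0)z_t\|\le2W$, this yields
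$$\|(\Theta-\Theta_0)\tilde z_t(\Theta)\|\le(2+2R)e^{-a}.$$

Let $\Theta_{i\cdot}$ be row $i$ of $\Theta$. Let $\varphi_i$ be a point of the $i$th row net within $e^{-a}$ of row $i$ of $\Theta_0$. Then, for all $t<m$,
$$|(\Theta_{i\cdot}-\varphi_i)\tilde z_t(\Theta)|\le(2+2R+8\sqrt D)e^{-a}\le e^{-3a/4}.$$
There are at most $De^{as}\le e^{2as}$ pairs of a row index and a net point. Apply Lemma 3 to each pair, with $\Theta'=\Theta$, $k=1$ and $j=n-1$. Its probability bound is $e^{-4as}$. Hence, except with further probability $e^{-2s}$,
$$\|(\Theta_{i\cdot}-\varphi_i)\,\mathcal C_{n-1}(\Theta)\|\le\rho^{n-1}e^{-a/4}\quad\text{for every }i.$$

Summing squares over the rows gives $\|(\Theta-\Theta_0)\mathcal C_{n-1}(\Theta)\|\le C\sqrt D\,e^{-a/4}$. This bounds $B-B_0$ and each $(A-A_0)A^{j-1}B$ with $1\le j<n$. The identity
$$A^jB-A_0^jB_0=(A-A_0)A^{j-1}B+A_0(A^{j-1}B-A_0^{j-1}B_0)$$
now verifies the hypothesis of Lemma 1 when $C_0$ is large. That lemma gives the required decay and the bound on the subsequent peak. ∎

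### Proof of Theorem 3

Put $m'=\lfloor m/2\rfloor$. Let $G$ be an $m\times m$ matrix with independent $N(0,16/m)$ entries. Round its entries to $8^{-m}\mathbb Z$ to obtain $A$. Then $\|A-G\|\le m8^{-m}$. By (7), $\|G\|\le12$ with probability $1-o(1)$, in which case $[A\ I]\in\mathcal F_m$.

First run the policy on $[G\ I]$. For part 1, use $x_0=\mathbf e_1$ and no noise, and set $\omega=0$. For part 2, use the Gaussian model and set $\omega=1$. Let $y_t$ be the distance from $x_t$ to the span of $x_0,\dots,x_{t-1}$.

Condition on the policy's randomness, the past disturbances, and $Gx_0,\dots,Gx_{t-1}$. By rotational invariance and induction, the restriction of $G$ to the orthogonal complement of this span retains its original Gaussian law. Hence $x_{t+1}$ is conditionally Gaussian with covariance $(16y_t^2/m+\omega)I$.

For $t<m'$, the orthogonal complement of $x_0,\dots,x_t$ has dimension at least $m/2$. A noncentral chi-square variable stochastically dominates a central one. The chi-square lower tail therefore gives
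$$y_{t+1}^2\ge4y_t^2+\omega m/4$$
with conditional probability at least $1-e^{-m/32}$. In both cases, $\|x_{m'}\|\ge2^{m'}$ with probability $1-o(1)$.

We now pass from $G$ to $A$. Stop the trajectory when $\|x_t\|\ge2^{m'}$ or $t=m'$. Before stopping,
$$\|(G-A)x_t\|\le m8^{-m}2^{m'}\le1.$$
For part 1, the disturbance $w_t=(G-A)x_t$, set to zero after stopping, makes $[A\ I]$ reproduce the stopped trajectory. Averaging over $G$ yields a fixed instance.

For part 2, and for each $G$, the Kullback–Leibler divergence between the two stopped trajectories is at most $m^3\,64^{-m}2^m=o(1)$. By Pinsker's inequality, the state of $[A\ I]$ also reaches norm $2^{m'}$ by time $m'$ with probability $1-o(1)$. On the other hand, $x_{t+1}=Zx_t+(u_t-Kx_t)+w_t$ and (1) imply
$$\max_{t\le m'}\|x_t\|\le C\Big(\sqrt{\mathrm{Reg}_T}+\max_{t<m'}\|w_t\|\Big).$$
The last maximum is at most $m$ with probability $1-o(1)$. Hence $\mathrm{Reg}_T\ge c2^m$, and averaging again yields a fixed instance. ∎

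### Proof of Proposition 1

Both classes lie in $\mathcal S(3,5)$. Feed the policy the fictitious states $1,2,4,\dots$.

For part 1, choose $B$ orthogonal to the first $q-1$ resulting inputs. With no disturbance, the true states equal the fictitious ones through time $q-1$.

For part 2, let $B=\mathbf e_i^\top$ with $i$ uniform. Let $w_t=-u_{t,i}$ when $|u_{t,i}|\le1$, and let $w_t=0$ otherwise. Put $\Lambda=d_u^{1/3}$ and $t_*=\lfloor\log_2\Lambda\rfloor+1$.

Call a coordinate *tested* if it exceeds $1$ in magnitude in some fictitious input of norm at most $\Lambda$ before time $t_*$. At most $\Lambda^2t_*=o(d_u)$ coordinates are tested. If $i$ is untested, the true and fictitious runs agree until an input exceeds $\Lambda$ or the state reaches $2^{t_*}>\Lambda$. Averaging over $i$ completes the proof. ∎

### Proof of Lemma 6

Let $S(\Theta')=\sum_{t\in J}\langle w_t,(\Theta'-\Theta)z_t\rangle$. The weights are proportional to $e^{S/2-Q/4}$. Successive conditioning gives $\mathbb Ee^{\pm S/2-Q/8}=1$ for each model. By Markov's inequality, with probability at least $1-2e^{-\ell}$,
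$$\sum_{\Theta'\in\mathcal N}e^{S(\Theta')/2-Q(\Theta')/8}\le|\mathcal N|e^\ell,\qquad e^{S(\Theta^\circ)/2-Q(\Theta^\circ)/4}\ge e^{-\ell-3Q(\Theta^\circ)/8}.$$
The weighted mean of $e^{Q/8}$ is therefore at most $|\mathcal N|e^{2\ell+3Q(\Theta^\circ)/8}$. Since $e^{Q/8}$ is convex, Jensen's inequality proves the claim. ∎

### Proof of Theorem 4

We use the following perturbation bound (Simchowitz and Foster 2020, Section 3). There is $\varepsilon_0=\varepsilon_0(R,\kappa)>0$ such that every $\Theta'$ with $\|\Theta'-\Theta\|\le\varepsilon_0$ is stabilizable, and its optimal gain satisfies $\|K'-K\|_F\le C\|\Theta'-\Theta\|_F$. By (1), we may decrease $\varepsilon_0$ so that $\|\Theta'-\Theta\|_F\le\varepsilon_0$ also makes $A+BK'$ contract the norm $\|P^{1/2}\cdot\|$ by a factor $(1+\gamma)/2$.

*The policy.* Set $L=H(\log T)+\ell$. The volumetric bound gives $L\le CD^2\ell$. Run the stabilizing policy with $W=\sqrt D+\sqrt{2\ell}$ until it commits to $\widehat K$.

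Then use epochs $i=0,1,\dots$ of lengths $n_i=2^i\lceil e^{C_2s}\ell\rceil$, where $C_2$ is a large constant. In epoch $i$, play
$$u_t=G_ix_t+\lambda_i\eta_t,\qquad\eta_t\sim N(0,I),\qquad\lambda_i^2=\sqrt{L/(d_un_i)}\le1.$$
Here $G_0=\widehat K$. The gain $G_{i+1}$ is optimal for the estimate $\widehat\Theta_i$ of Lemma 6, computed from epoch $i$ with a smallest $1/T$-net of $\mathcal F$.

Except with probability $e^{-s}+2\delta$, all $w_t$ and $\eta_t$ with $t<T$ have norm at most $W$, and stabilization succeeds. To apply the bounded-model guarantee here, couple the run with one in which every larger $w_t$ is replaced by zero. As long as the estimates have Frobenius error at most $\varepsilon_0$, it follows that
$$\|z_t\|\le Y:=e^{C_1s}\sqrt\ell,$$
where $C_1$ does not depend on $C_2$.

*Estimation.* We maintain the error bound by induction over the completed epochs. At every step of epoch $i$ except the first, $z_t$ is Gaussian conditionally on the history through $z_{t-1}$. Its conditional covariance is at least $\nu_i^2I$, where $\nu_i=\lambda_i/(2+\|G_i\|)$.

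For a fixed unit vector $v$, the event $|v^\top z_t|\ge\nu_i/2$ thus has conditional probability at least $1/2$. By Azuma's inequality, it occurs at least $n_i/4$ times, except with probability $e^{-cn_i}$. A $\nu_i/(4Y)$-net of the sphere has logarithmic size at most $CD(s+\ell)$. For large $C_2$, a union bound gives
$$\sum_{t\in\text{epoch }i}z_tz_t^\top\succeq\frac{n_i\nu_i^2}{64}\,I,$$
except with probability $e^{-\ell}$.

A nearest net point to $\Theta$ satisfies $Q(\Theta^\circ)\le n_iY^2/T^2\le1$, since $Y^2\le n_i\le T$. Lemma 6 now gives
$$\|\widehat\Theta_i-\Theta\|_F^2\le\frac{CL}{n_i\nu_i^2}=C(2+\|G_i\|)^2\sqrt{d_uL/n_i}.\tag{15}$$
We have $\|G_0\|\le C\sqrt D$, and $\|G_i\|\le C$ for $i\ge1$. For large $C_2$, the right side of (15) is at most $\varepsilon_0^2$. This closes the induction.

*Regret.* Stabilization and epochs $0$ and $1$ together contribute at most $CY^2(s+n_0+n_1)\le e^{Cs}\ell^2$.

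For $i\ge2$, condition on the start of epoch $i$. The state is the sum of a geometrically decaying initial term and a centered Gaussian process. The linear map from the driving noise sequence to this process has norm at most $C$. Gaussian concentration and $n_i\ge\ell$ give
$$\sum_t\|(G_i-K)x_t\|^2\le Cn_i\|G_i-K\|_F^2+CY^2,\qquad\sum_t\|\eta_t\|^2\le Cn_id_u,$$
except with probability $2e^{-\ell}$. By (15) for epoch $i-1$ and the perturbation bound, epoch $i$ contributes at most $C\sqrt{d_uLn_i}+CY^2$ to the pseudo-regret.

There are at most $1+\log_2T$ epochs, and each started epoch with $i\ge1$ has $n_i\le2T$. Summing proves the regret bound. Each epoch adds failure probability at most $5e^{-\ell}=5\delta/T$, so the total failure probability is at most $e^{-s}+7\delta$. ∎
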